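# The Length of Lemke–Howson Paths and the Number of Equilibrium Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(n)$ be the largest number of equilibrium points of a nondegenerate $n$ by $n$ bimatrix game, and let $\mu=\lim E(n)^{1/n}$. It is known that $2.414<\mu<2.599$. We show that in such games no Lemke–Howson path has more than $2n(E(n)+1)$ edges, and that there are games in which all $2n$ paths have at least $\mu^{n-o(n)}$ edges. The base previously attained for the shortest path was about $1.435$. Under the Strong Exponential Time Hypothesis, no algorithm finds the end of a prescribed path in time $c^n$ times a polynomial, for any $c<\mu$. The value of $\mu$ is not determined.

## A. Introduction

A bimatrix game is given by two $m$ by $n$ matrices $A$ and $B$, which may be taken positive. Let $e$ be a column of ones, and put

$$w=e-B^\top x,\qquad v=e-Ay, \tag{1}$$

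$$P=\{x: x\ge0,\ w\ge0\},\qquad Q=\{y: y\ge0,\ v\ge0\},\qquad Z=P\times Q .$$

The rows and columns are called *labels*. Row $i$ carries the variables $x_i,v_i$, and column $j$ carries $y_j,w_j$. The *condition* of a label is that the product of its two variables be zero. The points of $Z$, other than the origin, which meet all conditions are the equilibrium points, up to scaling. The game is *nondegenerate* if at most $m$ of the variables $(x,w)$ vanish at any point of $P$, and at most $n$ of the variables $(y,v)$ at any point of $Q$.

Let $S_r$ be the set of points of $Z$ which meet all conditions except possibly that of label $r$. Lemke and Howson [8] proved that, in a nondegenerate game, $S_r$ consists of disjoint paths and cycles of edges. The path starting at the origin ends at an equilibrium point, and the number of equilibrium points is finite and odd. We call this path the *principal $r$-path*. It is their path $P_0$, apart from a projective change of coordinates and the initial edges.

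Their theorem raises two quantitative questions: how many equilibria there can be, and how long the path can be. Among nondegenerate $m$ by $n$ games, let

- $E(m,n)$ be the largest number of equilibrium points;
- $L(m,n)$ be the largest number of edges of a principal path;
- $L_*(m,n)$ be the largest number of edges of a game's *shortest* principal path.

The limit $\mu=\lim E(n,n)^{1/n}$ exists (§B). A construction of von Stengel [15] and the Upper Bound Theorem for polytopes (see Keiding [7]) give

$$1+\sqrt2\le\mu\le\sqrt{27/4}. \tag{2}$$

Savani and von Stengel [13], building on Morris [11], gave $n$ by $n$ games whose shortest principal path has length of order $\phi^{3n/4}\approx1.435^n$, where $\phi$ is the golden ratio. The longest has length of order $\phi^{3n/2}\approx2.058^n$. We know of no larger published bases for $L_*$ or $L$. Goldberg, Papadimitriou and Savani [3] showed that finding the end of any principal path is PSPACE-complete. Ickstadt, Theobald and von Stengel [4] note that cyclic polytopes supply both many equilibria and long paths, since a path runs through near-equilibria.

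Here it is proved that the two questions have the same answer on the exponential scale:

$$\lim L(n,n)^{1/n}=\lim L_*(n,n)^{1/n}=\mu. \tag{3}$$

In particular, all $2n$ paths of one game can have $(1+\sqrt2)^{n-o(n)}$ edges. The lower bound uses no special polytopes. *Any* nondegenerate $m$ by $n$ game with $M$ equilibria yields games of size $Tm+O(T^{3/4})$ by $Tn+O(T^{3/4})$ in which every principal path has at least $M^T$ edges. Under the Strong Exponential Time Hypothesis, $\mu$ is also the best base attainable by any algorithm for the end of a prescribed path.

The upper bound is proved in §B. In §§C and D the equilibria of $T$ copies of a game serve as the digits of a counter, which one path must run through. In §E the result is extended to all labels, and §F treats other algorithms.

## B. An upper bound

It is convenient to allow entries of either sign in (1). Adding a large constant $c$ to all entries gives a positive game with the same equilibria. The map $x\mapsto x/(1+ce^\top x)$ multiplies the variables $(x,w)$ by a common positive factor, and likewise for $y$. It therefore carries $Z$ onto a relatively open part of the new polytope, preserving vertices, bounded edges and conditions. The game is called nondegenerate if the positive game is. Its principal path in $Z$ is then that of the positive game, followed until it ends or runs to infinity.

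A positive game is nondegenerate if all square submatrices of $(A,e)$ and $(B^\top,e)$ are nonsingular. Hence nondegenerate games are dense. Call a vertex of $Z$ *simple* if exactly $m+n$ variables vanish there. Simple vertices, and finite sequences of edges joining them, persist under small changes of the coefficients and constants in (1).

Taking block-diagonal matrices and perturbing them gives

$$E(m+m',n+n')+1\ \ge\ (E(m,n)+1)(E(m',n')+1).$$

By Fekete's lemma, $\mu(a,b)=\lim E(an,bn)^{1/n}$ exists for all positive integers $a,b$. Thus $\mu=\mu(1,1)$.

**Lemma 1.** *In a nondegenerate game with $m,n\ge2$, let $s\ne r$ be labels. At most $E(m-1,n-1)+1$ vertices of $S_r$ violate the condition of $r$ and have both variables of $s$ equal to zero.*

*Proof.* At such a vertex, exactly one variable of every other label vanishes. Fix one such vertex, and use the variables which vanish there as coordinates (compare [15, Prop. 2.1]). Set the two coordinates of $s$ to zero, and discard the two inequalities of $r$. The remaining non-coordinate variables are positive at the new origin, so they may be scaled to have constant term $1$.

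The result is the system (1) of an $m-1$ by $n-1$ game. The vertices in question are distinct simple vertices of this system and meet all its conditions. They persist when it is made nondegenerate, and only one is the origin. ∎

**Theorem 1.** *For $m,n\ge2$,*

$$L(m,n)\le (m+n-1)\,\bigl(E(m-1,n-1)+1\bigr)+1 .$$

*Proof.* At an interior vertex of the principal $r$-path, $m+n$ variables vanish, and none belongs to $r$. So both variables of some other label vanish. Sum Lemma 1 over that label. ∎

## C. Equilibria as roots of a map

Fix a positive nondegenerate $m$ by $n$ game $(A,B)$ with $M\ge3$ equilibria. Then $n\ge2$ and $M$ is odd. Throughout, $|\cdot|$ is the maximum norm.

The normal cones of the simple polytope $Q$ are simplicial and subdivide $\mathbb R^n$. Hence each $z\in\mathbb R^n$ has a unique representation

$$z=A^\top x-w,\qquad x\ge0,\quad w\ge0, \tag{4}$$

in which, for some $y\in Q$, all products $x_iv_i$ and $w_jy_j$ vanish. Here $w$ is not required to satisfy (1). Put

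$$\pi(z)=B^\top x+w .$$

This is a variant of Robinson's normal map [12]. It is continuous, positively homogeneous, and linear on each cone. The next lemma is a form of Shapley's index theorem [14].

**Lemma 2.** *The map $\pi$ is proper. The equation $\pi(z)=e$ has $M+1$ roots, each interior to the normal cone of a vertex of $Q$. They may be numbered $z^1=-e,z^2,\dots,z^{M+1}$ so that their local degrees are alternately $+1$ and $-1$, beginning with either sign as required.*

*Proof.* We have $\pi\ge0$, and $\pi(z)=0$ only for $z=0$. So $\pi$ is proper and not surjective, and its degree is $0$.

The roots correspond to the points of $Z$ which meet all conditions, with $-e$ corresponding to the origin. At such a point exactly $n$ of the variables $(x,w)$ are positive, so $z$ is interior to the normal cone at $y$. On that cone $\pi$ is nonsingular, because $x$ is a vertex of $P$. The local degrees are thus $\pm1$, and their sum is $0$. ∎

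Distinct roots have distinct $x$ and distinct $y$, since either one determines which variables vanish.

Consider the two partitions of $\{1,\dots,M\}$

$$\mathcal I_+=\{\{1,2\},\dots,\{M-2,M-1\},\{M\}\},\qquad \mathcal I_-=\{\{1\},\{2,3\},\dots,\{M-1,M\}\}.$$

**Lemma 3.** *There is an $\eta>0$ such that, for each sign, there are disjoint compact sets $D_I$ $(I\in\mathcal I_\pm)$ and a continuous map $f_\pm:\mathbb R^n\to\mathbb R^n$ of compact support with these properties:*

(i) *$z^k$ is interior to $D_I$ if $k\in I$, and outside $D_I$ otherwise;*

(ii) *on the boundary of $D_I$, $f_\pm=0$ and $|\pi-e|\ge\eta$;*

(iii) *if $|I|=2$, then $|\pi-e-f_\pm|\ge\eta$ throughout $D_I$.*

*Proof.* As $n\ge2$, some homeomorphism of $\mathbb R^n$ takes each $z^k$ to $(k,0,\dots,0)$. Let $D_I$ be the preimage of the box

$$[\min I-\tfrac13,\ \max I+\tfrac13]\times[-1,1]^{n-1}.$$

If $|I|=2$, then $\pi-e$ has degree $0$ on the boundary sphere of $D_I$. By Hopf's theorem [10], its restriction to that sphere extends to a continuous nowhere zero map $F_I$ on $D_I$. Put $f_\pm=\pi-e-F_I$ on these sets and $f_\pm=0$ elsewhere. Compactness supplies $\eta$. ∎

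## D. One long path

The plan is to place $T$ copies of the game under the control of one parameter $\lambda$. When $\lambda$ enters a zone belonging to copy $t$, the correction $f_+$ or $f_-$ is applied to that copy. This turns the path back and changes the equilibrium held by the copy. The corrections are expensive to compute, so the copies share them, at a total cost of $O(\sqrt T)$ strategies.

*Circuits.* A *circuit* is a sequence of gates $g=\alpha_g^+=\max(\alpha_g,0)$, where $\alpha_g$ is an affine function of the inputs and the earlier gates. Its outputs are affine functions of the inputs and gates.

A continuous piecewise linear function of one variable needs one gate per breakpoint. For $b\ge0$, the truncation of $a$ to $[-b,b]$ is

$$[a]_b=(a+b)^+-(a-b)^+-b,$$

and it is applied to vectors by coordinates. The functions computed by circuits include the affine functions and are closed under maxima and minima. By the lattice form of the Stone–Weierstrass theorem, they approximate any continuous function uniformly on compact sets.

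Fix the following data, all rational and independent of $T$:

- circuits $H_\pm$ with $|H_\pm-f_\pm|<\eta/2$ at all points within distance $1$ of the sets $D_I$;
- a constant $C\ge\eta+\max|f_\pm|$;
- disjoint closed balls $U_k$ about the roots $z^k$;
- a constant $K\ge1$ such that $|\pi(z)-e|\le C/K$ implies $z\in\bigcup U_k$, which exists because $\pi$ is proper;
- a number $\delta_0\in(0,1)$ such that $|\zeta|\le\delta_0$ implies $|f_\pm(z+\zeta)-f_\pm(z)|<\eta/2$.

Let $T=q^2$, and choose $\epsilon\in(0,1)$ with $\epsilon q\max_k|z^k|\le\delta_0$.

*The equations.* The parameter $\lambda$ ranges over $[-T-1,T+1]$. For $t=1,\dots,T$, the interval $t\le\pm\lambda\le t+1$ is the *zone of block $t$ on side $\pm$*. The interval $|\lambda|\le1$ is the *center*.

Let $\omega_{a,b}$ be the function which is $0$ outside $[a,b]$, is $1$ on $[a+\frac14,b-\frac14]$, and is linear in between. Let $\nu$ be the distance from $(|\lambda|-1)^+$ to the nearest multiple of $2q$. For $i,j=1,\dots,q$ define the *signals*

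$$\rho_i^\pm=\omega_{(i-1)q,\,iq}(\pm\lambda-1),\qquad \gamma_j=\omega_{j-1,\,j}(\nu),\qquad \beta_j=\bigl(1-4|\nu-j+\tfrac12|\bigr)^+. \tag{5}$$

The *shelf* of block $t$ is $i=\lceil t/q\rceil$. Its *slot* is the $j$ for which $\nu\in[j-1,j]$ on its zones. Shelf and slot together determine the block.

On a zone of this block, only $\gamma_j$, $\beta_j$ and the $\rho_i^\pm$ of that side can be nonzero. Where $\beta_j>0$, the other two equal $1$. At the midpoint $\beta_j=1$, and at the ends $\beta_j=0$. All signals vanish on the center and at $\lambda=\pm(T+1)$.

Each block has an unknown $z_t\in\mathbb R^n$. For the block $t$ on shelf $i$ and in slot $j$, put

$$s_t=\epsilon+(1-\epsilon)(\rho_i^++\rho_i^-)+K(1-\gamma_j)>0,$$

and consider the equations

$$\pi(z_t)=s_te+[h^+]_{C\rho_i^+}+[h^-]_{C\rho_i^-},\qquad h^\pm=\sum_{l=1}^q\Bigl[H_\pm\Bigl(\sum_{t'\text{ in slot }l}z_{t'}\Bigr)\Bigr]_{C\beta_l}. \tag{6}$$

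All the right sides are computed by one circuit with $O(q)$ gates. Say that block $t$ has *state* $k$ if $z_t/s_t\in U_k$.

**Lemma 4.** *Let $(\lambda,z_1,\dots,z_T)$ satisfy (6).*

(i) *If all $\beta_j$ vanish, then every $z_t/s_t$ is one of the roots $z^k$.*

(ii) *If $\lambda$ is in the zone of $t$ on side $\pm$, then every other block has a state, and $z_t/s_t$ is not on the boundary of any $D_I$ with $I\in\mathcal I_\pm$.*

(iii) *If $\lambda$ is the midpoint of that zone, then $z_t/s_t$ is in no $D_I$ with $I\in\mathcal I_\pm$ and $|I|=2$.*

*Proof.* Part (i) follows from homogeneity, and it gives (ii) where the $\beta_j$ vanish. Suppose then that $\beta=\beta_j>0$, where $j$ is the slot of $t$.

A block $t'$ on another shelf satisfies $\pi(z_{t'})=s_{t'}e$, so it has a state. If it is in slot $j$, then also $s_{t'}=\epsilon$. Any other block $t'\ne t$ has $s_{t'}=K+1$, and its right side differs from $s_{t'}e$ by at most $C$. So it too has a state.

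Finally $s_t=1$, and

$$\pi(z_t)=e+[H_\pm(z_t+\zeta)]_{C\beta},$$

where $\zeta$ is the sum over the other blocks in slot $j$. Thus $|\zeta|\le\delta_0$. If $z_t\in D_I$, it follows that $|H_\pm(z_t+\zeta)-f_\pm(z_t)|<\eta$. On the boundary of $D_I$ this contradicts Lemma 3(ii). If $\beta=1$, the truncation has no effect, and for $|I|=2$ it contradicts Lemma 3(iii). ∎

*The game.* The simulation of gates by strategies is familiar from [1], [2]. The exact version used here is a form of the imitation device of [9].

Call $\lambda=-T-1$, $z_t=-(K+\epsilon)e$ the *base point*. Go through the gates in order. Whenever $\alpha_g>0$ at the base point, replace $g$ by the gate $(-\alpha_g)^+$, using $\alpha^+=\alpha+(-\alpha)^+$ in later expressions. Afterwards every $\alpha_g\le0$ at the base point.

The gates which compute the signals still depend on $\lambda$ alone. The gates of the two final truncations in (6) are not replaced, since their arguments vanish at the base point. Hence the right side $R_t$ of (6) is an affine function of $\lambda$ and the gates only.

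Define a game $G$ with $m$ rows and $n$ columns for each block, one row and one column for each gate and for an extra gate $g_0$, and one further row $p$. Write $x_t$ for the row variables of block $t$, $g$ for the row variable of a gate, and $\xi$ for $x_p$. Put

$$\theta=1-\xi+g_0,\qquad \lambda=g_0-T-1,\qquad z_t=A^\top x_t-w_t,$$

and define the slack variables by

$$\begin{aligned} w_t&=R_t-B^\top x_t, & w_{g_0}&=\theta, & w_g&=g-\alpha_g+\theta,\\ v_t&=e-Ay_t, & v_{g_0}&=1-y_{g_0}, & v_g&=1-y_g, \qquad v_p=1. \end{aligned} \tag{7}$$

Each $w$ is an affine function of the row variables and is positive when they vanish. After scaling, (7) therefore has the form (1). The game has $Tm+O(q)$ rows and $Tn+O(q)$ columns.

Let $S$ be the part of $S_p$ on which $\xi\le2T+3$.

**Lemma 5.** *The set $S$ is compact. Its points with $\xi\ge1$ satisfy (6), with $\lambda=\xi-T-2$. At its points with $\xi\le1$, every $z_t/(K+\epsilon)$ is a root $z^k$. The origin is its only point with $\xi=0$ and all states equal to $1$.*

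*Proof.* On $S_p$, $g>0$ implies $y_g=1$, and hence $w_g=0$. Therefore

$$g_0=(\xi-1)^+,\qquad \theta=(1-\xi)^+,\qquad g=(\alpha_g-\theta)^+ .$$

The conditions of block $t$ say that $(x_t,w_t)$ is the representation (4) of $z_t$, so $\pi(z_t)=R_t$. For $\xi\ge1$ we have $\theta=0$, and (6) follows.

For $\xi\le1$, the gates which compute the signals vanish, by induction, and the signals are $0$. The two gates of each final truncation then have the same argument and cancel. So $R_t=(K+\epsilon)e$. If all states are $1$, we are at the base point, and all gates and all $x_t$ vanish. If also $\xi=0$, then $w>0$, so $y=0$.

In all cases $R_t$ is bounded. Hence so are the $z_t$, the $x_t$ and the gates, while $y$ lies in a polytope. ∎

*Counting.* Let $\ell\in\{\pm1,\dots,\pm(T+1)\}$ and $\kappa\in\{1,\dots,M\}^T$. The *node* $(\ell,\kappa)$ is the set of points of $S$ with $\xi\ge1$, $\lambda=\ell$ and states $\kappa$. We form *pieces* of $S$ of three kinds.

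(a) The initial piece consists of the points with $\xi\le1$ and all states $1$. It contains one node.

(b) For each $\kappa$, a central piece consists of the points over the center with states $\kappa$. It contains the nodes $(\pm1,\kappa)$.

(c) Take a zone of $t$ on side $\pm$, a set $I\in\mathcal I_\pm$, and states in $\{1,\dots,M\}$ for the other blocks. Consider the points over this zone with those states and with $z_t/s_t\in D_I$.

- If $|I|=1$, they form one piece. It contains one node at each end of the zone, with the same states.
- If $|I|=2$, there are none over the midpoint, and they form two pieces. Each contains two nodes at *one* end of the zone, which differ in that $\kappa_t$ takes the two values in $I$.

By Lemmas 4 and 5, each piece is open and closed in the part of $S$ over its interval. Pieces meet only in nodes. Every node lies in exactly one piece on each side of it, except that the nodes with $\ell=T+1$ have no piece on the right.

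Thus the initial piece begins a uniquely determined *chain* of pieces, with consecutive ones sharing a node. The union of the chain is open and closed in $S$.

**Lemma 6.** *The chain includes every central piece, and only its last piece reaches $\lambda=T+1$. A connected subset of $S$ which contains the origin and a point with $\xi=2T+3$ meets all the nodes $(1,\kappa)$.*

*Proof.* The order of traversal is that of the reflected Gray code. Fix the states of the blocks after $t$, and enter the interval $|\lambda|\le t+1$ at its left end with blocks $1,\dots,t$ in state $1$. We claim that the chain uses the central pieces of all $M^t$ states of these blocks, and first reaches the right end with all of them in state $M$.

This is clear for $t=0$. For $t>0$, the chain crosses the left zone of $t$, since $\{1\}\in\mathcal I_-$. By induction it then traverses $|\lambda|\le t$ from left to right. The right zone of $t$ turns it back with $\kappa_t=2$, and it makes the same traversal in reverse. The left zone turns it back with $\kappa_t=3$, and so on.

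As $M$ is odd, the traversal with $\kappa_t=M$ runs from left to right. The chain then crosses the right zone, since $\{M\}\in\mathcal I_+$. This proves the claim, and $t=T$ gives the first assertion.

A connected subset containing the origin lies in the union of the chain. If it missed a node $(1,\kappa)$, the pieces before and after that node would separate it into two nonempty closed parts. ∎

**Lemma 7.** *There is a ball such that, in every nondegenerate game sufficiently near $G$, the principal $p$-path begins with $M^T-1$ edges which lie in the ball and do not contain the end of the path.*

*Proof.* Take a ball containing $S$ in its interior, and any sequence of nondegenerate games tending to $G$. In each, follow the path until it ends, reaches the boundary of the ball, or reaches $\xi=2T+3$. A subsequence of these arcs converges in the Hausdorff metric to a connected set $\Gamma\subset S$ containing the origin. So eventually the arcs do not reach the boundary of the ball.

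Nor do they end. Since $v_p$ is near $1$, an end must have $\xi=0$, and by Lemma 5 such ends would tend to the origin. But near the origin all of $v,w$ are positive, so no other point there meets all conditions.

Hence $\Gamma$ reaches $\xi=2T+3$, and it meets all $M^T$ nodes $(1,\kappa)$. By §C, points of two of these nodes differ both in $x$ and in $y$. On an edge of $Z$, one of $x,y$ is constant. So eventually each arc contains $M^T$ points, no two on a common edge.

Every sequence therefore has a subsequence for which the conclusion holds, which proves the lemma. ∎

## E. All labels

To make every label lead to a long path, we use several counters and direct each label to a counter which does not involve it. The use of two copies for this purpose is due to [3]. Disjoint copies would lose a factor in the exponent, so here the counters share almost all their blocks.

Let $T=u^4$, and take $u+1$ groups of $u^3$ blocks, indexed modulo $u+1$. For each $i$, form a copy $G_i$ of $G$ from the $T$ blocks outside group $i$, with its own gates and its own row $p_i$. The copies agree wherever a block row meets a block column, so they are subgames of one game. Fill its remaining entries with zeros, and adjoin any desired number of zero rows and columns. Call all these labels *old*.

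Perturb this game slightly so that each $G_i$ is nondegenerate. Lemma 7 gives an initial part $\Pi_i$ of the principal $p_i$-path of $G_i$, with $M^T-1$ edges. Before the perturbation, the first payoff matrix is zero in the columns of $G_i$ along row $p_i$ and along every row outside $G_i$. We may therefore assume

$$v_j>\tfrac12\ \text{ along }\Pi_i,\quad\text{if }j=p_i\text{ or row }j\text{ is outside }G_i. \tag{8}$$

Assign to *class $i$* the labels of group $i$, the gate labels of $G_{i-1}$, and $p_{i-1}$. Assign the adjoined labels to class $0$. No label of class $i$ belongs to $G_i$.

For each $i$, add a row $b_i$ and two columns $a_i,d_i$, and count $d_i$ as a column of class $i$. With $\delta$ small and $\Lambda$ large, put

$$\begin{aligned} v_{b_i}&=1-\delta^{-1}\sum_{\text{columns }j\text{ of class }i}y_j+\Lambda\sum_{l\ne i}y_{a_l},\\ w_{d_i}&=1-\delta^{-1}\sum_{\text{rows }j\text{ of class }i}x_j+\Lambda\sum_{l\ne i}x_{b_l},\\ w_{a_i}&=1-x_{b_i}. \end{aligned}$$

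Subtract $y_{a_i}$ from $v_{p_i}$. Add $\Lambda x_{b_i}$ to $w_j$ for every old column $j$ outside $G_i$. All other new entries are zero.

**Lemma 8.** *If $\delta$ is small enough, and then $\Lambda$ large enough, then for every label $r$ the set $S_r$ contains a path from the origin with at least $M^T$ edges and with simple vertices.*

*Proof.* Write $j\to j'$ to mean that raising the $x$- or $y$-variable of $j$ makes the slack of $j'$ vanish first. Every label falls under one of four cases, and the path begins as shown:

| label $r$ | first edges |
|---|---|
| $b_i$ | $b_i\to a_i\to p_i$ |
| a column of class $i$ | $r\to b_i\to a_i\to p_i$ |
| a row of class $i$ | $r\to d_i\to b_i\to a_i\to p_i$ |
| $a_{i-1}$ | $r\to p_{i-1}\to d_i\to b_i\to a_i\to p_i$ |

Indeed, an old variable in this table is stopped at the value $\delta$, having changed the old slacks only by $O(\delta)$. Each of $y_{d_i}$, $x_{b_i}$, $y_{a_i}$ and $y_{a_{i-1}}$ decreases just one slack, namely the one shown.

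The next variable to be raised is $x_{p_i}$. At this stage $x_{b_i}=1$, and $x_{b_l}=0$ for $l\ne i$. The variables of $G_i$ satisfy the equations of $G_i$, with $y_{a_i}$ in the place of the slack of $p_i$. The constants in these equations are changed by $O(\delta)$, independently of $\Lambda$. For small $\delta$ the pivots of $\Pi_i$ are therefore repeated, provided no other positive variable reaches zero. We check the other variables in turn.

- By (8), $y_{a_i}$ and the positive slacks of old rows outside $G_i$ stay above $\frac13$. In the fourth case, so does $y_{a_{i-1}}$.
- The old variable raised in the table, if any, stays equal to $\delta$. If $y_{d_i}$ was raised, it stays at least $\delta$.
- No variable of $G_i$ enters $v_{b_i}$ or $w_{d_i}$, so each stays $0$ or stays $1$. Also $w_{a_l}=1$ for $l\ne i$.
- The slacks $v_{b_l}$ and $w_{d_l}$ for $l\ne i$, and those of old columns outside $G_i$, contain a term $\Lambda y_{a_i}$ or $\Lambda x_{b_i}$. Their negative terms are bounded independently of $\Lambda$, so they stay positive for large $\Lambda$.

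Thus the path continues through the $M^T-1$ edges of $\Pi_i$, and all its vertices are simple. ∎

**Theorem 2.** *Suppose a nondegenerate $m$ by $n$ game has $M$ equilibrium points. There is a constant $c$, depending on the game, with the following property. For all $T\ge1$, $m'\ge Tm+cT^{3/4}$ and $n'\ge Tn+cT^{3/4}$, there is a nondegenerate $m'$ by $n'$ game in which every principal path has at least $M^T$ edges.*

*Proof.* The case $M=1$ is trivial. Otherwise round $T$ up to a fourth power $u^4$, which increases it by $O(T^{3/4})$. The game of Lemma 8 has $u^4+u^3$ blocks and $(u+1)\,O(u^2)$ further labels, besides those adjoined to reach the size $m'$ by $n'$. A final small perturbation makes it nondegenerate and preserves the finitely many paths of Lemma 8. ∎

**Theorem 3.** *For all positive integers $a,b$,*

$$\lim_{n\to\infty}L(an,bn)^{1/n}=\lim_{n\to\infty}L_*(an,bn)^{1/n}=\mu(a,b).$$

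*In particular (3) holds, and $L_*(n,n)\ge(1+\sqrt2)^{n-o(n)}$.*

*Proof.* We have $L_*\le L$, and Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 to an $an_0$ by $bn_0$ game with $E(an_0,bn_0)$ equilibria, taking $T=n/n_0-O(n^{3/4})$. This gives

$$\liminf L_*(an,bn)^{1/n}\ge E(an_0,bn_0)^{1/n_0}.$$

Let $n_0\to\infty$. The last assertion follows from (2). ∎

## F. Other ways of finding the endpoint

By Theorem 1, pivoting finds the end of a principal path of a nondegenerate rational $n$ by $n$ game in time $c^n$ times a polynomial in the input length, for every $c>\mu$. We now show that, conditionally, no method does so with $c<\mu$.

The *Strong Exponential Time Hypothesis* [5] states that for every $\sigma<1$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{\sigma N})$. We also use the sparsification lemma [6]. For fixed $k$ and $\sigma>0$, it writes a $k$-CNF formula, in time $2^{\sigma N}N^{O(1)}$, as a disjunction of at most $2^{\sigma N}$ such formulas, each with $O(N)$ clauses.

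**Lemma 9.** *Fix $k$ and a rational nondegenerate $n_0$ by $n_0$ game with $M\ge2^b$ equilibria, where $b\ge1$. Given a $k$-CNF formula with at most $bT$ variables and $O(T)$ clauses, where $T$ is a square, one can construct in polynomial time a nondegenerate square game of order*

$$T(n_0+O(k))+O(\sqrt T)$$

*such that the end of its principal $p$-path shows whether the formula is satisfiable. The constant in $O(k)$ is absolute.*

*Proof.* Map the states $1,\dots,M$ onto the strings of $b$ bits, so that each $\kappa$ encodes an assignment. By repetition, arrange that there are $J^2=O(T)$ clauses, each with exactly $k$ literals. Introduce a new input $\tau\in[0,J^2]$.

*Testing a clause.* Form the signals (5) anew, with $\tau$ in place of $|\lambda|-1$ and $J$ in place of $q$. Call them $\bar\rho_i,\bar\gamma_j,\bar\beta_j$, and put $\bar\beta=\sum\bar\beta_j$. The interval $[\ell-1,\ell]$ belongs to clause $\ell$, which thereby receives a shelf and a slot. For any table $(F_{ij})$ and large $C'$, the expression

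$$\sum_j\Bigl[\sum_iF_{ij}\bar\rho_i\Bigr]_{C'\bar\gamma_j}$$

equals the entry of the current clause whenever $\bar\beta>0$. It needs $O(J)$ gates.

For each of the $k$ literals, look up in this way the block $t^*$ which holds its variable, and a code in $\{1,\dots,2b\}$ giving the bit and the sign. Choose a rational linear functional $\psi$ which separates $z^1,\dots,z^M$. If $z_t=(K+\epsilon)z^{\kappa_t}$ for all $t$, and $\bar\beta>0$, then

$$\psi(z_{t^*})=\sum_t\bigl[\psi(z_t)\bigr]_{C'(1-|t-t^*|)^+}.$$

This needs $O(T)$ gates, with an absolute constant. The truth value of the literal is a function of $\psi(z_{t^*})$ and the code. That pair has at most $2bM$ values, so a circuit of bounded size interpolates the function.

Finally introduce the gate

$$V=\Bigl(2\min\bigl(\bar\beta,\ 1-\textstyle\sum\text{truth values}\bigr)\Bigr)^+ .$$

If $\kappa$ satisfies the formula, then $V=0$ for all $\tau$. If $\kappa$ violates clause $\ell$, then $V=2$ at $\tau=\ell-\frac12$. In either case $V=0$ at $\tau=0$.

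*The game.* Add these gates to $G$ as in §D, with $\tau=0$ at the base point. The gate $V$ is not replaced, so $V\ge0$ throughout. Add a row with variable $\tau$ and a corresponding column, with

$$w_\tau=|\lambda|-1+V,\qquad v_\tau=1-y_\tau .$$

Add two more columns, and change $v_p$:

$$w'=2T+3-\xi,\qquad w''=J^2-\tau,\qquad v_p=1-y'-y''.$$

One zero row makes the game square. Now all of $S_p$ is compact, and $\tau w_\tau=0$ on it. Thus $\tau=0$ off the center.

Define the nodes, and the pieces of kinds (a) and (c), as before, with $\tau=0$. Over the center, the points with states $\kappa$ satisfy $|\lambda|=1-V$. There are two cases.

- If $\kappa$ violates clause $\ell$, there is no such point with $\tau=\ell-\frac12$. Those with smaller $\tau$ form a piece containing both nodes $(\pm1,\kappa)$, and $\tau<J^2$ on it.
- If $\kappa$ satisfies the formula, these points form two pieces, with $\lambda=1$ and $\lambda=-1$. Each contains only one node.

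So if the formula is unsatisfiable, the chain is that of Lemma 6, and $w''>0$ on it. Otherwise the chain stops at the first satisfying assignment, and $w'>0$ on it.

Consider nondegenerate games tending to this one. As in Lemma 7, their principal $p$-paths stay bounded. Every limit of their ends lies in the chain, meets all conditions, and has $\xi>0$. Such a limit has $y'+y''=1$. Hence, for every sufficiently small nondegenerate perturbation, $y''>0$ at the end of the path if and only if the formula is satisfiable.

*The perturbation.* The entries so far have polynomial length. Make them positive by adding a constant. Then add $\delta W$ to the first payoff matrix and to the transpose of the second, where $W_{ij}=i^j$.

All square submatrices of $(W,e)$ are nonsingular, being generalized Vandermonde matrices. So every minor in the criterion of §B is a nonzero polynomial in $\delta$, with coefficients of polynomial length. Cauchy's bound gives a $\delta_1$ of polynomial length such that none of them vanishes on $(0,\delta_1]$. Their signs determine which variables vanish along the path, so $\delta=\delta_1$ serves. ∎

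**Theorem 4.** *Assume the Strong Exponential Time Hypothesis, and let $c<\mu$. No algorithm, given a nondegenerate rational $n$ by $n$ game and a label $r$, finds the end of the principal $r$-path in time $c^n$ times a polynomial in the input length.*

*Proof.* Suppose there is one. We may assume $c>1$. Fix $c'$ with $c<c'<\mu$, and put $\sigma=\log c/\log c'<1$.

Given $k$, take a rational game with $M=E(n_0,n_0)$ equilibria, and put $b=\lfloor\log_2M\rfloor$. For large $n_0$ we have

$$\frac{n_0+O(k)}{b}<\frac1{\log_2c'} .$$

By Lemma 9, a $k$-CNF formula with $N$ variables and $O(N)$ clauses then becomes a game of order at most $N/\log_2c'$, for large $N$. It is therefore decided in time $2^{\sigma N}N^{O(1)}$. After sparsification, every $k$-CNF formula is decided in time $2^{(1+\sigma)N/2}N^{O(1)}$. Since $\sigma$ does not depend on $k$, this contradicts the hypothesis. ∎

## G. Remarks

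The results sharpen the theorem of [8] by fixing the worst-case cost of its scheme in terms of the number of equilibria. They do not supply a faster scheme, and they do not narrow the interval (2). They do show that an improvement of either base in (2) is equivalent to the same improvement for path lengths.

The games constructed here may have other equilibria which are easy to find. Theorem 4 concerns the end of a prescribed path, and says nothing about finding an arbitrary equilibrium point.

The constant in Theorem 2 is large, and no claim is made for small games. Although the analysis uses topology, the games may be taken rational, so the long paths occur over every ordered field.
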